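# Sharp Confidence Regions for Nonlinear Contextual Stochastic Optimization with Endogenous Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Cao, Gao and Yang bounded the error of a nonlinear M-estimator computed from an endogenous time series, and deduced guarantees for predict-then-optimize (PTO) and estimate-then-optimize (ETO). With $d$ parameters, $n$ observations and smallest design eigenvalue $\Lambda_n$, their squared radius has order $d^2\log^2 n/\Lambda_n$. We determine the correct order. Under weaker assumptions, uniformly over time and over all solutions of the estimating equation, the factor $d^2\log^2 n$ becomes $d$ times the logarithm of a condition number plus a curvature, with an added iterated logarithm. Both quantities are necessary, and the leading constant of our confidence ellipsoid is optimal. We also show that global least squares attains the minimax rate, which can be polynomially smaller than the error of a local minimizer. For bounded regression functions, a robust estimator needs only finite noise variance. The resulting bounds on approximation error and regret are optimal even when the decision is a single price.

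**Keywords** Contextual stochastic optimization · Decision-dependent uncertainty · Nonlinear regression · Minimax rates

**Mathematics Subject Classification (2020)** 90C15 · 62J02

## 1 Introduction

A decision maker who observes a context $\zeta$, and whose decision $x$ affects the law of an outcome $\xi$, faces the problem

$$\min_{x\in\mathcal X}\ \mathbb E_{\mathbb P_{\xi|(\zeta,x)}}[\Psi(x,\xi)].\tag{1}$$

Both PTO and ETO fit a regression model with parameter $\theta^*\in\mathbb R^d$ and optimize the fitted objective. The fit is hard to analyze because past decisions, such as prices, were chosen in response to past outcomes.

Cao, Gao and Yang [6] allow arbitrary dependence of this kind. For a general nonlinear class, their Theorem 1 bounds the squared error of a solution of the estimating equation, with probability $1-3\delta$, by a quantity of order

$$\frac{\sigma^2d^2\log(n)\log(n/\delta)}{\min(\underline\kappa_\phi,\alpha)^2\,\Lambda_n}.\tag{2}$$

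Here $\sigma$ is the noise level, $\alpha$ is a one-point convexity constant, and $\underline\kappa_\phi$ is the least slope of the link. Model constants inside logarithms are suppressed.

We replace (2) by sharp rates. Suppose that the design eigenvalues lie in a fixed interval $[\Lambda,\bar\Lambda]$, and let $\Gamma$ be the relative curvature defined in Section 4. Every solution of the estimating equation has squared error at most a universal constant times

$$\frac{\sigma^2}{\alpha^2\Lambda}\Big[d\log\Big(\frac{e\bar\Lambda}{\Lambda}+\Gamma\Big)+\log\frac1\delta\Big].\tag{3}$$

For the identity link, the global least squares estimator has the better rate

$$\frac{\sigma^2}{\alpha\Lambda}\Big[d\log\frac{e\bar\Lambda}{\alpha\Lambda}+\log\frac1\delta\Big].\tag{4}$$

These are consequences of Theorems 1 and 2. Theorem 4 shows that (3) is attained and that no estimator improves on (4), once $d\ge2$ and $\bar\Lambda/\Lambda$, $1/\alpha$ and $1/\delta$ exceed universal constants.

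The choice of solution therefore matters. A local minimizer can pay an extra factor $1/\alpha$ and an unbounded curvature term, even with i.i.d. data. Theorem 3 treats noise with only two moments, and Section 5 transfers the bounds to problem (1).

### 1.1 Related Literature

For linear models, Lai and Wei [12] gave the classical consistency condition. The method of mixtures [19] leads to the log-determinant bound of [1], and [22] obtains a bound in terms of the condition number and an iterated logarithm. Theorem 1 extends both forms to all solutions of a nonlinear estimating equation, at an additive cost of order $d$.

For nonlinear least squares, [11, 21] prove strong consistency under moment and growth conditions, and [14] bounds prediction errors under finite moments. Uniform covering gives confidence sets of squared radius of order $d\log n$ around the global minimizer [20]. The approach of [18] embeds the model in a kernel space. Entropy methods for martingales [8, 17] can remove logarithms when increments are dominated by a metric fixed in advance. The matrix in our bound may be chosen after the data are seen.

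Stationary points of nonconvex losses are studied for independent data in [15, 16]. To our knowledge, [6] is the closest result that covers all solutions under feedback. For heavy tails, our estimator follows the min-max construction of [3] with the influence function of [7]. The related nonlinear bandit bounds of [23] depend on covering numbers.

Lower bounds of order $d\log n$ for adaptive linear regression appear in [10, 13]. The linear step of our lower bound adapts their Bayesian construction and the example in [12]. Our concentration argument combines mixtures with chaining, as in [2], and with peeling, as in [9]. We claim no novelty for these devices. The contributions are the sharp nonlinear rates, the optimal constant, and the separation between (3) and (4).

## 2 Model Setup

We use the two models of [6]. Each has the form

$$y=\phi(f_{\theta^*}(\zeta,x))+\epsilon,\qquad \theta^*\in\Theta\subset\mathbb R^d,$$

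with a known link $\phi$ and a known family $f_\theta$. We write $\Phi(x;\theta)$ for the objective at the current context under parameter $\theta$.

### 2.1 Predict-Then-Optimize

Here $y=\xi$ may be a vector and $\Psi(x,\xi)=\psi(x)^\top\xi$. Hence $\Phi(x;\theta)=\psi(x)^\top\phi(f_\theta(\zeta,x))$. Put $\beta_\psi=\sup_x\|\psi(x)\|_2$.

### 2.2 Estimate-Then-Optimize

Here $y=\Psi(x,\xi)$ is the realized cost, and $\Phi(x;\theta)=\phi(f_\theta(\zeta,x))$. Put $\beta_\psi=1$.

## 3 Statistical Estimation

The data are $(\zeta_i,X_i,y_i)_{i\ge1}$. Let $\mathcal H_i$ be generated by the first $i-1$ observations together with $(\zeta_i,X_i)$. Abbreviate $f_i(\theta)=f_\theta(\zeta_i,X_i)$, and let $\nabla f_i$ be its Jacobian in $\theta$.

**Assumption 1** *For all $i$ and all vectors $w$, $\mathbb E[\exp(w^\top\epsilon_i)\mid\mathcal H_i]\le\exp(\sigma^2\|w\|_2^2/2)$.*

We call $\widehat\theta\in\Theta$ a *stationary point* at time $n$ if

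$$(\theta-\widehat\theta)^\top\sum_{i=1}^n\nabla f_i(\widehat\theta)^\top\big(y_i-\phi(f_i(\widehat\theta))\big)\le0\qquad\text{for all }\theta\in\Theta.\tag{5}$$

The estimating equation of [6] sets the sum in (5) to zero, so its solutions are stationary points. The definition also covers constrained solutions on the boundary of $\Theta$.

Throughout, $\|w\|_B^2=w^\top Bw$, and $\|g\|_n^2=\sum_{i\le n}\|g_i\|_2^2$ for a sequence of vectors $g$. We write $\mathbb B(\theta,r)$ for a closed ball and $|S|$ for volume. The letters $c,C$ denote positive universal constants.

## 4 Confidence Region of the Estimated Parameters

The boundedness conditions of [6] are replaced by the following. Convexity of $\Theta$ is implicit in the use of the mean value theorem there.

**Assumption 2** *The set $\Theta$ is convex with nonempty interior. The function $f$ is jointly measurable and continuously differentiable in $\theta$.*

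Define

$$V_n(\theta)=\sum_{i=1}^n\nabla f_i(\theta)^\top\nabla f_i(\theta),\qquad \Lambda_n=\inf_{\Theta}\lambda_{\min}(V_n(\theta)),\qquad \bar\Lambda_n=\sup_{\Theta}\lambda_{\max}(V_n(\theta)).$$

If $\Theta=\mathbb R^d$, we call every positive definite matrix *admissible*. Otherwise only positive multiples of $I$ are admissible. An *envelope* at time $n$ is an admissible $A$ with $V_n(\theta)\preceq A$ on $\Theta$, for instance $\bar\Lambda_nI$. A *curvature bound* is a finite $H$ such that

$$\|(\nabla f(u)-\nabla f(v))w\|_n^2\le H\|u-v\|_2^2\|w\|_2^2\qquad(u,v\in\Theta,\ w\in\mathbb R^d).$$

Both may depend on the data. We use one-point convexity only in the summed form

$$\sum_{i=1}^n\big(\phi(f_i(\theta))-\phi(f_i(\theta^*))\big)^\top\nabla f_i(\theta)(\theta-\theta^*)\ge\alpha\|\theta-\theta^*\|_{V_n(\theta)}^2\qquad(\theta\in\Theta).\tag{6}$$

Assumption 3 of [6] is the stronger *termwise* form, in which the inequality holds for a single observation at every $(\zeta,x)$.

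Fix $\delta\in(0,1)$ and $\gamma\in(0,1]$. For $B\succeq I$ and $t>0$, set

$$\mathfrak C(B,t)=(1+\gamma)\Big[\log\det B+2\log\frac{1+|\log t|}{\delta}+6d\Big(6+\log\frac1\gamma\Big)\Big].$$

The analysis has three steps, carried out in Section 6.

(I) We test the score only in the direction $\theta-\theta^*$. This gives one scalar martingale for each $\theta$, so the dimension is paid for once.

(II) We average these martingales over a shrinking sequence of data-dependent neighborhoods of the estimator. The largest neighborhood supplies the determinant, and the others contribute a geometric series.

(III) We compare the resulting bound with the drift supplied by (6).

The next lemma contains step (II). Let $g_i(\theta)$ be $\mathcal H_i$-measurable vectors, continuous in $\theta$, and put $M_n(\theta)=\sigma^{-1}\sum_{i\le n}\epsilon_i^\top g_i(\theta)$.

**Lemma 1** *Let Assumptions 1 and 2 hold and fix $\lambda_0>0$. With probability at least $1-\delta$, the following is true for all $n$, all $\theta\in\Theta$, all $s\ge0$, all $\lambda>0$ and all admissible $B\succeq I$. If*

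$$M_n(\theta)\ge s\ge\max\{\|g(\theta)\|_n^2,\ \lambda\|\theta-\theta^*\|_2^2\}\tag{7}$$

*and*

$$\|g(u)-g(\theta)\|_n^2\le2\lambda(1+s/d)\|u-\theta\|_B^2\qquad(u\in\Theta),\tag{8}$$

*then $s\le\mathfrak C(B,\lambda/\lambda_0)$.*

Our main result follows.

**Theorem 1 (All stationary points)** *Let Assumptions 1 and 2 hold and fix $\alpha,\Lambda_0>0$. With probability at least $1-\delta$, the following is true at every time $n$ at which (6) holds. For every stationary point $\widehat\theta$, every $0<\Lambda\le\lambda_{\min}(V_n(\widehat\theta))$, every envelope $A$ and every curvature bound $H$,*

$$\Lambda\|\widehat\theta-\theta^*\|_2^2\le\|\widehat\theta-\theta^*\|_{V_n(\widehat\theta)}^2\le\frac{\sigma^2}{\alpha^2}\,\mathfrak C\Big(\frac A\Lambda+\Gamma I,\frac\Lambda{\Lambda_0}\Big),\qquad \Gamma:=\frac{\sigma^2dH}{\alpha^2\Lambda^2}.$$

The quantity $\Gamma$ is a squared relative curvature in the spirit of [4]. Taking $\Lambda_0=\Lambda$, $A=\bar\Lambda I$ and $\gamma=1$ gives (3). For linear least squares on $\mathbb R^d$ we have $\alpha=1$, $A=V_n$ and $\Gamma=0$. Up to the factor $1+\gamma$, the coefficients of the log-determinant and of $\log(1/\delta)$ are then those of [1].

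*Example 1* Under the assumptions of [6], $\|\nabla f\|_F\le\kappa_f$ and $\|\nabla^2f\|_F\le\hbar_f$. For a fixed $n$, take $A=n\kappa_f^2I$, $H=n\hbar_f^2$, $\Lambda=\Lambda_n$, $\Lambda_0=n\kappa_f^2$ and $\gamma=1$. With probability at least $1-\delta$,

$$\|\widehat\theta-\theta^*\|_2^2\le\frac{\sigma^2}{\alpha^2\Lambda_n}\Big[6d\log\Big(\frac{n\kappa_f^2}{\Lambda_n}+\frac{\sigma^2dn\hbar_f^2}{\alpha^2\Lambda_n^2}\Big)+4\log\frac1\delta+72d\Big].$$

Compared with (2), this saves a factor $d\log n$ and makes the confidence term additive. It does not involve $\underline\kappa_\phi$, the diameter of $\Theta$ or the outcome dimension. If $\Lambda_n$ grows linearly in $n$, the bracket stays bounded. ♣

A global minimizer satisfies a bound without curvature. Suppose $\phi=\nabla b$, and define

$$\mathcal L_n(\theta)=\sum_{i=1}^n\big[b(f_i(\theta))-y_i^\top f_i(\theta)\big],$$

$$D_n(\theta)=\sum_{i=1}^n\big[b(f_i(\theta))-b(f_i(\theta^*))-\phi(f_i(\theta^*))^\top(f_i(\theta)-f_i(\theta^*))\big].$$

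Then (5) is the first-order condition for minimizing $\mathcal L_n$. We require

$$D_n(\theta)\ge\tfrac12\underline\kappa_\phi\|f(\theta)-f(\theta^*)\|_n^2\qquad(\theta\in\Theta).\tag{9}$$

This holds for any coordinatewise link whose slope is at least $\underline\kappa_\phi>0$ on the range of $f$. The identity link gives least squares, with equality in (9) for $\underline\kappa_\phi=1$. Call $\mu>0$ a *growth constant* at time $n$ if $D_n(\theta)\ge\frac\mu2\|\theta-\theta^*\|_2^2$ on $\Theta$.

**Theorem 2 (Global minimizers)** *Let Assumptions 1 and 2 and (9) hold, and fix $\mu_0>0$. With probability at least $1-\delta$, for all $n$, all envelopes $A$, all growth constants $\mu$, and all $\widehat\theta\in\Theta$ with $\mathcal L_n(\widehat\theta)\le\mathcal L_n(\theta^*)$,*

$$\|\widehat\theta-\theta^*\|_2^2\le\frac{4\sigma^2}{\underline\kappa_\phi\mu}\,\mathfrak C\Big(I+\frac{\underline\kappa_\phi A}{\mu},\frac\mu{\mu_0}\Big).$$

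*Whenever (6) holds, every $\mu\in(0,\alpha\Lambda_n]$ is a growth constant.*

Taking $\mu=\mu_0=\alpha\Lambda$ gives (4). The displayed bound needs neither (6) nor second derivatives. Since $\delta$ is arbitrary, it also gives almost sure consistency on the event that there are growth constants $\mu_n\to\infty$ with $\log\bar\Lambda_n=o(\mu_n)$. This is the condition of [12], here for nonlinear models with sub-Gaussian noise.

We can also dispense with Assumption 1. Absorb the link into $f$, so that $\phi$ is the identity.

**Theorem 3 (Finite variance)** *Let Assumption 2 hold. Suppose $\mathbb E[\epsilon_i\mid\mathcal H_i]=0$, $\mathbb E[\epsilon_i\epsilon_i^\top\mid\mathcal H_i]\preceq\sigma^2I$, and $\|f_i(\theta)-f_i(\theta^*)\|_2\le\beta$ on $\Theta$. Put $\nu=\sigma^2+\beta^2$ and fix $\mu_0>0$. There is an estimator $\check\theta_n$, tuned only by $\nu$, such that with probability at least $1-\delta$, for all $n$ with $\bar\Lambda_n<\infty$ and all growth constants $\mu$,*

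$$\|\check\theta_n-\theta^*\|_2^2\le\frac{C\nu}{\mu}\,\mathfrak C\Big(\frac{\bar\Lambda_n}{\mu}I,\frac\mu{\mu_0}\Big).$$

We turn to lower bounds. Let $\mathcal E$ be the event that (6) holds and $\Lambda\le\Lambda_n\le\bar\Lambda_n\le\bar\Lambda$.

**Theorem 4 (Optimality)** *Let $\sigma,\Lambda>0$. In each statement below, $\Theta=\mathbb R^d$, the link is the identity, and the noise coordinates are independent centered Gaussians of variance at most $\sigma^2$.*

(I) *Let $d\ge2$, $0<\alpha\le1/2$, $\bar\Lambda\ge C\Lambda$ and $\delta\le1/64$. There exist a model with scalar outcomes, a sample size, a known design rule, and $\Delta>0$ with*

$$\Delta^2\ge\frac{c\sigma^2}{\alpha\Lambda}\Big[d\log\frac{\bar\Lambda}{\alpha\Lambda}+\log\frac1\delta\Big],$$

*such that the following holds. For every estimator $\widetilde\theta$, there are a noise law and a parameter with $\theta_d^*\in\{0,\Delta\}$ for which*

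$$\mathbb P\big(\mathcal E\cap\{|\widetilde\theta_d-\theta_d^*|\ge\Delta/2\}\big)\ge\delta.$$

*With vector outcomes, (6) can be made to hold termwise, if $\log(\bar\Lambda/(\alpha\Lambda))$ is replaced by $\log(\bar\Lambda/\Lambda)$.*

(II) *Let $d,n\ge1$, $0<\alpha\le1/6$ and $\Gamma\ge C$. If $\alpha<1/6$, assume also $\Gamma\ge d/\alpha^2$. There is a model with i.i.d. vector outcomes that satisfies (6) termwise, has $\Lambda\le\Lambda_n\le\bar\Lambda_n\le4\Lambda$, and has curvature bound $H=\alpha^2\Lambda^2\Gamma/(\sigma^2d)$. With probability at least $1/2$, its loss $\mathcal L_n$ has a local minimizer with*

$$\|\widehat\theta-\theta^*\|_2^2\ge\frac{c\sigma^2d\log\Gamma}{\alpha^2\Lambda}.$$

(III) *Let $d\ge1$ and $c_0<1$. There is a sequence of i.i.d. models satisfying (6) termwise, with $\alpha,\Lambda,A$ fixed and $\Gamma\to\infty$, in which with probability tending to one some stationary point satisfies*

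$$\|\widehat\theta-\theta^*\|_{V_n(\widehat\theta)}^2\ge c_0\frac{\sigma^2}{\alpha^2}\log\det\Big(\frac A\Lambda+\Gamma I\Big).$$

Part (I) shows that (4) is the minimax rate, even for one coordinate. Part (II) shows that local minimizers need not attain it. Part (III) shows that the leading constant of Theorem 1 cannot be lowered. Combining (I) and (II) gives the worst case for the estimating equation.

**Corollary 1** *Let $d\ge2$, $\delta\le1/64$, $\sigma,\alpha,\Lambda>0$, $\bar\Lambda\ge C\Lambda$ and $H\ge0$. There is a model with curvature bound $H$ in which, with probability at least $\delta$, the event $\mathcal E$ occurs and some stationary point has squared error at least $c$ times (3).*

## 5 Performance Guarantees

Let $\widehat\theta_n$ be an estimator from Theorem 1, 2 or 3, and let $\rho_n^2$ be the corresponding bound on its squared Euclidean error. Let $\widehat x_n$ minimize $\Phi(\cdot;\widehat\theta_n)$, with value $\Phi_n$, and let $x^*$ minimize $\Phi_*=\Phi(\cdot;\theta^*)$. The results below hold on the event of the chosen theorem, at all times that it covers. The reductions are standard [5, 6], and the gain comes from $\rho_n$.

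### 5.1 Slow Rate

**Theorem 5** *If $\theta\mapsto\phi(f_\theta(\zeta,x))$ is $L$-Lipschitz for every $x$, then for both PTO and ETO,*

$$|\Phi_n-\Phi_*(x^*)|\le\beta_\psi L\rho_n,\qquad \Phi_*(\widehat x_n)-\Phi_*(x^*)\le2\beta_\psi L\rho_n.$$

*Proof* The functions $\Phi(\cdot;\widehat\theta_n)$ and $\Phi_*$ differ by at most $\beta_\psi L\rho_n$ everywhere, and so do their minima. Using the same bound at $\widehat x_n$ gives the second claim. □

### 5.2 Fast Rate

**Theorem 6** *Let $\mathcal X$ be convex. Suppose that, for all $x$ and $\theta$,*

$$\Phi_*(x)-\Phi_*(x^*)\ge\tfrac12\alpha_\Phi\|x-x^*\|_2^2,\qquad\|\nabla_x\Phi(x;\theta)-\nabla\Phi_*(x)\|_2\le L_1\|\theta-\theta^*\|_2.$$

*Then $\Phi_*(\widehat x_n)-\Phi_*(x^*)\le2L_1^2\rho_n^2/\alpha_\Phi$.*

*Proof* Let $R$ be the regret. The function $\Phi_*-\Phi(\cdot;\widehat\theta_n)$ is $L_1\rho_n$-Lipschitz. Optimality of $\widehat x_n$ therefore gives $R\le L_1\rho_n\|\widehat x_n-x^*\|_2\le L_1\rho_n\sqrt{2R/\alpha_\Phi}$. □

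Both rates are optimal when $\rho_n^2$ is given by (4).

*Example 2* Take the data of Theorem 4(I), with $\Delta\le1$. At a new context, let the expected demand at price $x\in[0,1]$ be $1+\theta_d-x$. Then $\Phi(x;\theta)=-x(1+\theta_d-x)$, so $\beta_\psi=L=L_1=1$ and $\alpha_\Phi=2$.

A price $\widetilde x$ has regret $(2\widetilde x-1-\theta_d^*)^2/4$. Hence, in the worst case, every pricing rule has regret at least $\Delta^2/16$ with probability at least $\delta$. The two possible optimal values differ by at least $\Delta/2$. Every estimate of the value therefore errs by at least $\Delta/4$ in the same sense. ♣

## 6 Proofs for Section 4

### 6.1 Proof of Lemma 1

Write $\operatorname{av}_S$ for the average over $S$. Let $K$ be a fixed bounded set of positive volume. Suppose $W_n(u)$ is jointly measurable and $e^{W_n(u)}$ is a supermartingale starting at $1$ for each $u\in K$. Then so is $\operatorname{av}_Ke^{W_n}$. By Ville's inequality, it stays below $1/\delta$ for all $n$ with probability at least $1-\delta$. On that event, Jensen's inequality gives

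$$\operatorname{av}_SW_n\le\log\frac{|K|}{\delta|S|}\tag{10}$$

for all $n$ and all $S\subset K$ of positive volume on which $W_n$ is bounded. In particular, $S$ may depend on the data.

**Lemma 2** *Fix $\eta\in(0,1)$ and a bounded convex $K\subset\Theta$ of positive volume. With probability at least $1-\delta$, the following is true for all $n$, all $t>0$, all convex $S\subset K$ of positive volume and all $\theta\in S$. If $\|g(\theta+h(u-\theta))-g(\theta)\|_n\le ht$ for all $u\in S$ and $h\in[0,1]$, then*

$$M_n(\theta)\le\tfrac12(\|g(\theta)\|_n+t)^2+\frac{9t^2}{2\eta}+(1+2\eta)R+4\eta d,\qquad R=\log\frac{2|K|}{\delta|S|}.$$

*Proof* Put $b_k=2^k/\eta$. By Assumption 1, (10) applies on $K$ to $M_n(u)-\frac12\|g(u)\|_n^2$. For each $k\ge1$ it also applies on $K\times K$ to

$$b_k(M_n(u)-M_n(v))-\tfrac12b_k^2\|g(u)-g(v)\|_n^2.$$

Use failure probabilities $\delta/2$ and $\delta2^{-k-1}$, respectively. They sum to $\delta$.

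Let $S_k=\theta+2^{-k}(S-\theta)\subset S$ and $m_k=\operatorname{av}_{S_k}M_n$. The first inequality gives

$$m_0\le\tfrac12(\|g(\theta)\|_n+t)^2+R.$$

On $S_k\times S_{k-1}$ we have $\|g(u)-g(v)\|_n\le3\cdot2^{-k}t$, and $|S_k|=2^{-kd}|S|$. The $k$-th inequality therefore gives

$$m_k-m_{k-1}\le2^{-k}\Big[\frac{9t^2}{2\eta}+2\eta R+\eta(3k-1)d\log2\Big].$$

By continuity, $m_k\to M_n(\theta)$. Sum over $k$, using $\sum_{k\ge1}2^{-k}(3k-1)=5$ and $5\log2<4$. □

We now prove Lemma 1. Set $\eta=\gamma/40$ and, for $j\in\mathbb Z$,

$$r_j=e^j/\sqrt{\lambda_0},\qquad K_j=\Theta\cap\mathbb B(\theta^*,2r_j),\qquad p_j=\tfrac\eta2(|j|+3)^{-1-\eta}.$$

Each $K_j$ has positive volume, and $\sum_jp_j\le1$. Apply Lemma 2 to every $K_j$ with failure probability $\delta p_j$, and work on the intersection of these events.

Suppose (7) and (8) hold. We may assume $s\ge1$. Choose $j$ with $r_{j-1}<\sqrt{s/\lambda}\le r_j$, so that $\|\theta-\theta^*\|_2\le r_j$. Put $\tau=\eta/(4\sqrt{1+s/d})$ and define

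$$S=\begin{cases}\{u:\|u-\theta\|_B\le\tau r_j\},&\Theta=\mathbb R^d,\\[2pt] \theta+\dfrac{\tau}{3\sqrt a}(K_j-\theta),&\Theta\ne\mathbb R^d,\ B=aI.\end{cases}$$

In both cases $S$ is convex, $\theta\in S\subset K_j$, and $\|u-\theta\|_B\le\tau r_j$ on $S$. Since $r_j\le e\sqrt{s/\lambda}$ and $e\sqrt2<4$, condition (8) shows that Lemma 2 applies with $t=\eta\sqrt s$.

In both cases we also have $|K_j|/|S|\le(3/\tau)^d\sqrt{\det B}$. Using

$$\log(1+z)\le\eta z+\log(1/\eta)\qquad(z\ge0),\tag{11}$$

we obtain

$$2\log\frac{|K_j|}{|S|}\le\log\det B+\eta s+d\Big(5+3\log\frac1\eta\Big).$$

Let $l=|\log(\lambda/\lambda_0)|$. Then $|j|+3\le4+\frac12\log s+\frac l2\le4s^{1/8}(1+l)$. Together with (11), this gives

$$2\log\frac2{p_j}\le2(1+\eta)\log(1+l)+\eta s+7+3\log\frac1\eta.\tag{12}$$

Put $P=\log\det B+2\log((1+l)/\delta)$. The last two displays show that the term $R$ in Lemma 2 satisfies

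$$2R\le(1+\eta)P+2\eta s+d\big(12+6\log(1/\eta)\big).$$

By (7) and Lemma 2, $2s\le(1+\eta)^2s+9\eta s+2(1+2\eta)R+8\eta d$. Since $\eta\le1/40$, it follows that

$$(1-14\eta)s\le(1+4\eta)\big[P+d(13+6\log(1/\eta))\big].$$

Finally, $(1+4\eta)/(1-14\eta)\le1+\gamma$ and $13+6\log40<36$. □

### 6.2 Proof of Theorem 1

Apply Lemma 1 to $g_i(\theta)=(\alpha/\sigma)\nabla f_i(\theta)(\theta-\theta^*)$, with $\lambda_0=\alpha^2\Lambda_0/\sigma^2$. Set

$$s=\|g(\widehat\theta)\|_n^2=\frac{\alpha^2}{\sigma^2}\|\widehat\theta-\theta^*\|_{V_n(\widehat\theta)}^2,\qquad\lambda=\frac{\alpha^2\Lambda}{\sigma^2}.$$

Then $s\ge\lambda\|\widehat\theta-\theta^*\|_2^2$. Taking $\theta=\theta^*$ in (5), and then using (6), gives

$$M_n(\widehat\theta)\ge\frac\alpha{\sigma^2}\sum_{i=1}^n\big(\phi(f_i(\widehat\theta))-\phi(f_i(\theta^*))\big)^\top\nabla f_i(\widehat\theta)(\widehat\theta-\theta^*)\ge s.$$

This verifies (7). Next,

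$$g_i(u)-g_i(\widehat\theta)=\frac\alpha\sigma\Big[\nabla f_i(u)(u-\widehat\theta)+(\nabla f_i(u)-\nabla f_i(\widehat\theta))(\widehat\theta-\theta^*)\Big].$$

Since $H\|\widehat\theta-\theta^*\|_2^2/\Lambda\le Hs/(\lambda\Lambda)=\Gamma s/d$, we get

$$\|g(u)-g(\widehat\theta)\|_n^2\le2\lambda\Big(\|u-\widehat\theta\|_{A/\Lambda}^2+\frac{\Gamma s}d\|u-\widehat\theta\|_2^2\Big).$$

Thus (8) holds with the admissible matrix $B=A/\Lambda+\Gamma I\succeq I$. □

### 6.3 Proof of Theorem 2

Apply Lemma 1 with

$$g_i(\theta)=\frac{\underline\kappa_\phi}{2\sigma}(f_i(\theta)-f_i(\theta^*)),\quad s=\frac{\underline\kappa_\phi D_n(\widehat\theta)}{2\sigma^2},\quad\lambda=\frac{\underline\kappa_\phi\mu}{4\sigma^2},\quad\lambda_0=\frac{\underline\kappa_\phi\mu_0}{4\sigma^2}.$$

The identity

$$\mathcal L_n(\theta)-\mathcal L_n(\theta^*)=D_n(\theta)-\sum_{i=1}^n\epsilon_i^\top(f_i(\theta)-f_i(\theta^*))$$

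gives $M_n(\widehat\theta)\ge s$. The rest of (7) follows from (9) and the definition of $\mu$. Integration along a segment gives $\|f(u)-f(\widehat\theta)\|_n\le\|u-\widehat\theta\|_A$, so (8) holds with $B=I+\underline\kappa_\phi A/\mu$. The bound follows from $\|\widehat\theta-\theta^*\|_2^2\le s/\lambda$.

For the last assertion, apply (6) at $\theta_t=\theta^*+t(\theta-\theta^*)$. It gives $\frac{\mathrm d}{\mathrm dt}D_n(\theta_t)\ge\alpha t\Lambda_n\|\theta-\theta^*\|_2^2$. Now integrate over $t\in[0,1]$. □

### 6.4 Proof of Theorem 3

Let $J(z)=\operatorname{sign}(z)\log(1+|z|+z^2/2)$. This function is odd and satisfies $e^{J(z)}\le1+z+z^2/2$. Define the antisymmetric statistic

$$T_n(u,v)=\sum_{i=1}^nJ\Big(\frac1{4\nu}(f_i(u)-f_i(v))^\top\Big(y_i-\frac{f_i(u)+f_i(v)}2\Big)\Big).$$

Put $\tau^2=16\nu d/\bar\Lambda_n$, $S_\theta=\Theta\cap\mathbb B(\theta,\tau)$ and $\bar T_n(\theta,\theta')=\operatorname{av}_{S_\theta\times S_{\theta'}}T_n$. Let $\check\theta_n$ minimize $\theta\mapsto\sup_{\theta'\in\Theta}\bar T_n(\theta',\theta)$ over $\Theta$ to within $1$.

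Fix $u,v$. Let $z$ be the $i$-th argument of $J$, and put $a=f_i(u)-f_i(\theta^*)$ and $a'=f_i(v)-f_i(\theta^*)$. Then

$$\mathbb E[z\mid\mathcal H_i]=\frac{\|a'\|_2^2-\|a\|_2^2}{8\nu},\qquad\mathbb E[z^2\mid\mathcal H_i]\le\frac{\|a-a'\|_2^2}{16\nu}\le\frac{\|a\|_2^2+\|a'\|_2^2}{8\nu}.$$

Hence, with $q(\theta)=\|f(\theta)-f(\theta^*)\|_n^2/(16\nu)$, the process $\exp(T_n(u,v)+q(u)-3q(v))$ is a supermartingale. Take $r_j,K_j,p_j$ from Section 6.1, with $\eta=1/40$ and $\lambda_0=\mu_0/(16\nu)$. Apply (10) on each $K_j\times K_j$ with failure probability $\delta p_j$.

Let $\mu$ be a growth constant, so that $\mu\le\bar\Lambda_n$. Put $\lambda=\mu/(16\nu)$ and $\mathfrak C=\mathfrak C((\bar\Lambda_n/\mu)I,\mu/\mu_0)$. Given $\theta$, let $s=\max(q(\theta),d)$ and choose $j$ with $r_{j-1}<\sqrt{s/\lambda}\le r_j$.

Both $\tau$ and $\|\theta-\theta^*\|_2$ are at most $r_j$. Therefore

$$\theta+\frac\tau{3r_j}(K_j-\theta)\subset S_\theta\subset K_j,$$

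and the same holds with $\theta^*$ in place of $\theta$. On $S_\theta$, the function $\sqrt q$ is within $\sqrt d$ of $\sqrt{q(\theta)}$, so $q\ge q(\theta)/2-d$ there. Likewise $q\le d$ on $S_{\theta^*}$. By (10), (11) and (12),

$$\bar T_n(\theta,\theta^*)\le-\frac{q(\theta)}2+4d+d\log\frac{9e^2s\bar\Lambda_n}{d\mu}+\log\frac1{\delta p_j}\le-\frac{q(\theta)}4+C\mathfrak C.$$

This holds for all $\theta$. Antisymmetry and the definition of $\check\theta_n$ now give

$$\frac{q(\check\theta_n)}4-C\mathfrak C\le\bar T_n(\theta^*,\check\theta_n)\le\sup_{\theta'}\bar T_n(\theta',\theta^*)+1\le C\mathfrak C+1.$$

The claim follows from $q(\check\theta_n)\ge\lambda\|\check\theta_n-\theta^*\|_2^2$. □

### 6.5 Proof of Theorem 4(I)

*Step 1: a linear experiment.* Let $\bar\lambda\ge2^{18}\lambda>0$. We construct a linear experiment with Gram matrix $V$ and

$$\Delta^2\ge c\sigma^2\big[d\log(\bar\lambda/\lambda)+\log(1/\delta)\big]/\lambda$$

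such that every randomized estimator satisfies

$$\mathbb P\big(\lambda I\preceq V\preceq\bar\lambda I,\ |\widetilde\theta_d-\theta^*_d|\ge\Delta/2\big)\ge2\delta\tag{13}$$

for some noise law and some $\theta^*$ with $\theta_d^*\in\{0,\Delta\}$. It suffices to treat the two terms separately and keep the experiment with the larger $\Delta$.

For the confidence term, use regressors $\sqrt\lambda e_1,\dots,\sqrt\lambda e_d$, noise variance $\sigma^2$, and $\theta^*\in\{0,\Delta e_d\}$ with $\Delta^2=\sigma^2\log(1/\delta)/\lambda$. The Bretagnolle–Huber inequality states that the two error probabilities of a test sum to at least $\frac12e^{-\mathrm{KL}}$. Here $\mathrm{KL}=\frac12\log(1/\delta)$, so one of them is at least $\sqrt\delta/4\ge2\delta$.

For the dimension term, put $p=d-1$, $T=\lfloor\log_2(\bar\lambda/\lambda)\rfloor-16\ge2$ and $a_k=2^{(k-1)/2}$. At stage $k=1,\dots,T$, use the $p$ regressors

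$$a_k(\sqrt p\,e_j-w_{k,j}e_d),\qquad j=1,\dots,p.$$

Collect their outcomes in $Y_k\in\mathbb R^p$. The design rule is $w_1=0$ and $w_{k+1}=w_k+Y_k/(2a_k)$. Consider two hypotheses.

- Under the first, $\theta^*=0$ and the noise variance is $2$.
- Under the second, $\theta^*=(\vartheta/\sqrt p,1)$ with $\vartheta\sim N(0,I_p)$, and the noise variance is $1$.

Under the second hypothesis, $Y_k=a_k(\vartheta-w_k)+\text{noise}$. Gaussian conditioning shows by induction that $\vartheta\sim N(w_k,a_k^{-2}I)$ given $Y_1,\dots,Y_{k-1}$. Thus the $Y_k$ are i.i.d. $N(0,2I)$ under both hypotheses.

The martingale $w_k$ has $\mathbb E\|w_T\|_2^2\le p$. By Doob's inequality, $\max_{k\le T}\|w_k\|_2^2\le10p$ with probability at least $0.9$. Chernoff's bound gives $\mathbb P(\chi_m^2\le m/16)\le(e^{15/16}/16)^{m/2}\le0.4$ for every $m\ge1$. So with probability at least $1/2$,

$$\max_{k\le T}\|w_k\|_2^2\le10p,\qquad\sum_{k<T}\|Y_k\|_2^2\ge pT/16.\tag{14}$$

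The quadratic form of $V$ at $(u,z)\in\mathbb R^p\times\mathbb R$ is $Q=\sum_ka_k^2\|\sqrt p\,u-zw_k\|_2^2$. Its terms $k$ and $k+1$ sum to at least

$$\tfrac12a_k^2z^2\|w_{k+1}-w_k\|_2^2=z^2\|Y_k\|_2^2/8.$$

On (14), this yields $pTz^2\le256Q$. Since $a_T^2\ge T$, the last term also gives $pT\|u\|_2^2\le2Q+20pTz^2$. These two bounds and the Cauchy–Schwarz inequality show that

$$\frac{pT}{6000}I\preceq V\preceq11p\,2^TI.$$

The ratio of the two constants is at most $2^{T+16}\le\bar\lambda/\lambda$.

Any estimate of $\theta_d^*$ is at distance at least $1/2$ from $0$ or from $1$. The data have the same law under both hypotheses. Under one of them, therefore, (14) and an error of at least $1/2$ occur together with probability at least $1/4$. If it is the second, fix a value of $\vartheta$ for which this remains true.

Finally, multiply the regressors by $t=\sqrt{6000\lambda/(pT)}$, the outcomes by $\sigma/\sqrt2$, and the parameters by $\Delta=\sigma/(\sqrt2t)$. This gives (13) with $\Delta^2=\sigma^2pT/(12000\lambda)$.

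*Step 2: increasing the Jacobian while adding almost no information.* Let $m=\lfloor1/(2\alpha)\rfloor-1$ and $\omega_k=3^k\omega$ with $\omega>0$. Define the curve

$$h(t)=\big(\omega_k^{-1}\cos\omega_kt,\ \omega_k^{-1}\sin\omega_kt\big)_{k=1}^m.$$

Then $\|h\|_2\le1/\omega$ and $\|h'\|_2^2=m$. With $z=t-t'$,

$$z\,(h(t)-h(t'))^\top h'(t)=\sum_{k=1}^m\frac{z\sin\omega_kz}{\omega_k}\ge-\frac{3}{2\pi}z^2\ge-\frac{z^2}2.\tag{15}$$

Indeed, the terms with $\omega_k|z|\le\pi$ are nonnegative. Each other term is at least $-|z|/\omega_k$, and these bounds form a geometric series.

Run Step 1 with $\lambda=\Lambda/(m+1)\le4\alpha\Lambda$ and $\bar\lambda=\bar\Lambda/2$. Append $2md$ scalar observations of variance $\sigma^2$, whose means are the coordinates of $\sqrt\lambda\,h(\theta_j)$ for $j=1,\dots,d$. Then $V_n(\theta)=V+m\lambda I$.

If $\lambda I\preceq V\preceq\bar\lambda I$, then $\Lambda I\preceq V_n(\theta)\preceq\bar\Lambda I$ and $V_n(\theta)\preceq(m+1)V$. By (15), the left side of (6) is at least

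$$\|\theta-\theta^*\|_V^2-\tfrac\lambda2\|\theta-\theta^*\|_2^2\ge\tfrac12\|\theta-\theta^*\|_V^2\ge\alpha\|\theta-\theta^*\|_{V_n(\theta)}^2.$$

So $\mathcal E$ occurs. For large $\omega$, the appended observations are within total variation distance $\delta$ of pure noise, uniformly in $\theta^*$. An estimator that receives pure noise in their place is a randomized estimator for Step 1. The claim thus follows from (13).

For the termwise version, take $\bar\lambda=\bar\Lambda/(m+1)$ and append no observations. Instead, replace each linear mean $t=v^\top\theta$ by the vector $(t,h(t))$, with noise variance $\sigma^2$ in the new coordinates. Let the design rule use only the first coordinate. Then $V_n(\theta)=(m+1)V$, and (15) gives (6) termwise. The same total variation argument applies. □

### 6.6 Proof of Theorem 4(II), Theorem 4(III) and Corollary 1

It suffices to take $n=1$. Indeed, $n$ independent observations of $f/\sqrt n$ give the same $V_n$, the same $H$, and a loss with the same law. Rescaling outcomes and parameters preserves $\alpha$ and $\Gamma$. We may therefore take $\sigma=1$ and any convenient $\Lambda$. Let $\theta^*=0$.

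Define $\chi(u)=c_\chi(1-\|u\|_2^2)_+^3$ with $c_\chi=25\sqrt5/96\in(1/2,1)$. This function is twice continuously differentiable, with $\max\|\nabla\chi\|_2=1$ and $\|\nabla^2\chi\|_{\rm op}^2\le13$.

*Part (II).* Put $G=\sqrt\Gamma$, $r=\sqrt{d\log G}/(300\alpha)$ and $\ell=r/G$. The hypotheses imply

$$\ell\le3\alpha r,\qquad\min(5r,\ell\sqrt d)\le30\alpha r.\tag{16}$$

Let $v_1,\dots,v_N$ be a maximal $2\ell$-separated subset of $\mathbb B(3re_1,r)$. Comparing volumes gives $N\ge(G/2)^d$. The balls $\mathbb B(v_j,\ell)$ have disjoint interiors and lie in $\{r\le\|\theta\|_2\le5r\}$.

Let $k(t)=\tanh(t)(\cos t,\sin t)$. Direct differentiation gives $3/4\le\|k'\|_2^2\le1$ and $\|k''\|_2^2\le8$. Consider the model

$$f(\theta)=\Big(\sqrt{6\alpha}\,\theta,\ \big(\ell k(\theta_i/\ell)\big)_{i\le d},\ \big(\ell\chi((\theta-v_j)/\ell)\big)_{j\le N}\Big).$$

We have $f(0)=0$ and $\frac34I\preceq V_1(\theta)\preceq3I$, so we take $\Lambda=3/4$. The number $21/\ell^2$ is a curvature bound. It is at most $\alpha^2\Lambda^2\Gamma/d$ once $G$ exceeds a universal constant.

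The second block contributes nonnegatively to the left side of (6). By (16), that side is at least

$$6\alpha\|\theta\|_2^2-\ell\|\theta\|_2\mathbf 1\{\|\theta\|_2\ge r\}\ge3\alpha\|\theta\|_2^2\ge\alpha\|\theta\|_{V_1(\theta)}^2.$$

Let $\epsilon'\in\mathbb R^{3d}$ be the noise in the first two blocks, and $Z_1,\dots,Z_N$ the noise in the third. Markov's inequality gives $\|\epsilon'\|_2^2\le12d$ with probability at least $3/4$. For large $G$, with probability at least $3/4$, some $j$ has $Z_j\ge\sqrt{\log N}\ge\frac12\sqrt{d\log G}$. Suppose both events occur.

On $\mathbb B(v_j,\ell)$, the part of the loss due to the first two blocks has gradient norm at most

$$30\alpha r+\min(5r,\ell\sqrt d)+\sqrt2\|\epsilon'\|_2\le60\alpha r+5\sqrt d.$$

The part due to the third block vanishes on the boundary of this ball, and is at most $-\ell(Z_j-\ell)/2$ at its center. For large $G$,

$$Z_j>123\alpha r+10\sqrt d\ge\ell+2(60\alpha r+5\sqrt d).$$

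So the loss is smaller at the center than anywhere on the boundary. It therefore has a local minimizer inside the ball, and this point has norm at least $r$.

*Part (III).* Fix $a\in(0,1/4)$ and let $G\to\infty$. Put $z=\sqrt{2d\log G}$, $r=(1-2a)z/a$ and $\ell=r/G$. Let $(v_j)_{j\le N}$ be a maximal $2\ell$-separated subset of $\mathbb B(re_1,ar)$, and set

$$f(\theta)=\Big(\sqrt a\,\theta,\ \big(\ell\chi((\theta-v_j)/\ell)\big)_{j\le N}\Big).$$

We may take $\Lambda=a$, $A=(1+a)I$ and $H=13/\ell^2$. Then $\log\det(A/\Lambda+\Gamma I)=(1+o(1))z^2$. The left side of (6) is at least $(a-o(1))\|\theta\|_2^2$, uniformly in $\theta$. Thus (6) holds with $\alpha=a/(1+2a)$ for large $G$.

Since $\log N=(1+o(1))d\log G$, the largest noise coordinate in the second block is $Z_j=(1+o_P(1))z$. Let $\epsilon'$ be the noise in the first block, and put $\theta_0=\epsilon'/\sqrt a$. Let $w$ be the unit vector along $v_j-\theta_0$. At $\theta=v_j-t\ell w$, with $t\in[0,1]$,

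$$\nabla\mathcal L_1(\theta)=\Big[a\|\theta-\theta_0\|_2-\big(Z_j-\ell\chi(tw)\big)\|\nabla\chi(tw)\|_2\Big]w.$$

With probability tending to one, $(1-3a)z\le a\|\theta-\theta_0\|_2\le(1-a)z$ on this whole segment. The bracket is then positive at $t=1$ and negative where $\|\nabla\chi(tw)\|_2=1$. So the segment contains a stationary point $\widehat\theta$.

At this point, $\|\nabla\chi\|_2\ge1-3a-o_P(1)$ and $w^\top\widehat\theta\ge(1-3a-o_P(1))z/a$. Hence

$$\alpha\|\widehat\theta\|_{V_1(\widehat\theta)}\ge\alpha\|\nabla\chi\|_2\,w^\top\widehat\theta\ge\Big(\frac{(1-3a)^2}{1+2a}-o_P(1)\Big)z.$$

Choosing $a$ small proves the claim.

*Corollary 1.* Replace the identity link by $\phi(u)=tu$ and multiply all outcomes by $t>0$. This multiplies $\alpha$ and $\sigma$ by $t$. It preserves the stationary points, $V_n$, $\Gamma$ and the value of (3). It therefore suffices to obtain each term of (3) at one value of $\alpha$.

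Part (I) with $\alpha=1/2$ has $m=0$, so its model is linear and has zero curvature. Applied to least squares, it gives the terms $d\log(\bar\Lambda/\Lambda)+\log(1/\delta)$. These dominate (3) when $\Gamma<C$. When $\Gamma\ge C$, part (II) with $\alpha=1/6$ gives the term $d\log\Gamma$. Take the model with the larger bound. □

## 7 Conclusion

We have determined the worst-case error of the estimating equation of [6] and the minimax error under summed one-point convexity. The two rates differ, so global optimization of the loss has a statistical benefit that carries over to the guarantees for PTO and ETO.

Three questions remain. Under the termwise form of (6), our minimax bounds match when $\bar\Lambda/\Lambda\ge1/\alpha$, and otherwise may differ by a factor $\log(1/\alpha)$. The curvature examples use outcomes of large dimension, and we have not determined the worst case for scalar outcomes. Finally, we give no efficient algorithm for the estimators of Theorems 2 and 3.
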